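# Exact Min-Power Range Assignment with Weakly Coupled Random Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when a minimum-power connected range assignment can be computed exactly on random inputs. We prove that (1) on $n$ uniformly random points in a square, for every path-loss exponent $\kappa>1$, the branch and cut method of Althaus et al. needs $2^{\Omega(n)}$ nodes with high probability; (2) a different algorithm finds a certified optimum in time $n^{O(\log n)}$, with high probability and on any topology, when powers lie in a bounded interval and the links are independent and *weakly coupled*; (3) without weak coupling there is no such algorithm, unless NP has randomized quasi-polynomial algorithms. For a fixed degree bound and power interval, weak coupling holds under logistic shadowing if the shadowing is strong enough, or if the links are spread at random over enough channels. Result (2) is the main one. It does not cover the noise-free model of (1).

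## INTRODUCTION

A wireless node pays only for its most demanding link. Two links that share a transmitter therefore cost less together than apart. This discount turns the minimum spanning tree (MST) problem into an NP-hard one.

MIN-POWER SYMMETRIC CONNECTIVITY: Each link $uv$ has a requirement $p(uv)$, and is established when $u$ and $v$ both have at least that much power. Find powers of least total such that the established links connect the network.

Althaus, Călinescu, Măndoiu, Prasad, Tchervenski and Zelikovsky [1] gave an exact branch and cut algorithm for the problem. On uniformly random points with $p(uv)=|uv|^\kappa$ it reached 35–40 nodes. We show that its running time on this distribution is necessarily exponential. We then give a class of random networks on which exponential time can be avoided.

**Random links.** Let $G=(V,E)$ be any graph of candidate links, with $n$ nodes, $m$ links and maximum degree $\Delta$. There are $h\ge1$ channels. Each link uses one channel, and each node has one *radio* per channel, with power in $[P_0,P_1]$. A link is established when both of its radios meet its requirement. We minimize the total power, subject to the established links having the same connected components as at full power.

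For $h=1$ this is the problem above with bounded powers. For larger $h$ it is that problem on the graph of radios, with the radios of each node joined at no cost.

A link is *free* if its requirement is at most $P_0$, and *blocked* if it exceeds $P_1$. Otherwise it is *priced*, with cost $c(e)=(p(e)-P_0)/(P_1-P_0)$, which we take to lie in $(0,1)$. Our assumptions are these.

- Links are independent. Link $e$ is free, blocked or priced with probability $a_e$, $b_e$ or $q_e$, respectively.
- A priced link has a uniformly random channel. Independently, its cost has a density on $(0,1)$ between $1/\varphi$ and $\varphi$.

We call the links *weakly coupled* if, for every $e$,

$$\frac{q_e}{h}\le\delta\,\min\{a_e,b_e\},\qquad\text{where }\ \delta=\frac1{1300\,\Delta\varphi^2}.\tag{1}$$

Condition (1) allows a linear number of shared transmitters and puts no bound on treewidth. The choices made at shared transmitters still interact at any distance, through the connectivity constraint.

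The contributions of this paper are the following.

- For points in the plane and $\kappa>1$, the relaxation of [1] has integrality gap exactly 2. On uniformly random points, branching on its variables needs $2^{\Omega(n)}$ nodes with high probability (Section I).
- For weakly coupled links, an optimum can be found in time $n^{O(\log n)}$ with probability at least $1-1/n$. The algorithm never returns a suboptimal assignment (Section II-A).
- With one channel and sufficiently weak shadowing, the problem is hard on average, already for $\Delta=5$ (Section II-B).

### A. Related Work

The MST gives a 2-approximation [2]. The factor was lowered to $5/3+\varepsilon$ in [1] and to $3/2+\varepsilon$ by Grandoni [3]. Fuchs [4] proved NP-hardness in the plane, and APX-hardness in three dimensions for $\kappa>1$. Bentert et al. [5] solve the problem exactly in polynomial time when the obligatory links leave $O(\log n)$ components.

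For random points, de Graaf and Manthey [6] proved that the normalized optimum converges. Lemma 2 below is a variant of their power redistribution argument. Frieze and Pegden [7] proved an $\exp(n/\mathrm{polylog}\,n)$ lower bound for branch and bound on the random Euclidean traveling salesman problem. Section I uses their idea of finding many copies of one bad configuration.

The closest precedent for Section II is the cavity algorithm of Gamarnik, Goldberg and Weber [8], which builds on Weitz's recursion [9]. It finds near-optimal solutions to locally constrained problems whose correlations decay with distance. Our constraint is global, and we use no decay with distance. Instead we count undecided links, and show that each level of the recursion halves their expected number, up to a discretization error.

Two ingredients are adapted from earlier work. Lemma 3 is a form of Eppstein's contraction and reduction rules [10]. Lemma 5 is an isolation lemma in the manner of [11], [12].

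## I. THE INTEGER LINEAR PROGRAM ON RANDOM POINTS

In this section $V$ is a planar point set, $p(uv)=|uv|^\kappa$ for a fixed $\kappa>1$, there is one channel, and powers are unbounded. A node of power $r^\kappa$ has *range* $r$.

The relaxation of [1] has a vector $x$ in the spanning tree polytope. For each node $u$ it also has a probability vector $(y_{uw})_{w\ne u}$. Write $Y_u(r)=\sum_{w:|uw|\ge r}y_{uw}$. The relaxation minimizes $\sum|uw|^\kappa y_{uw}$ subject to

$$x_{uv}\le Y_u(|uv|)\qquad\text{for all ordered pairs }(u,v),\tag{2}$$

$$\sum_{u\in S}Y_u\big(\mathrm{dist}(u,V\setminus S)\big)\ge1\qquad\text{for all }\emptyset\ne S\subsetneq V.\tag{3}$$

We grant the algorithm all of the cuts (3).

A *branching proof* is a finite binary tree in which each internal node fixes one variable to 0 in one child and to 1 in the other. At every leaf, the relaxation must be infeasible or have value at least the optimum power $\mathrm{OPT}$. Every completed run of the algorithm of [1] yields such a proof, whatever its branching rule.

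*Theorem 1:* Fix $\kappa>1$. The integrality gap of the relaxation over planar point sets is 2. For $n$ independent uniform points in a square, with probability $1-e^{-\Omega(n)}$ every branching proof has $2^{\Omega(n)}$ leaves.

For $s\ge3$, call a point set $\Gamma$ an *$s$-ring* if it has a partition into cyclically ordered parts $A_1,\dots,A_s$ with the following properties.

(a) Each part has a Hamiltonian path with edges of length at most $\eta$, where $\eta<1$ and $|\Gamma|\eta^\kappa\le1$.

(b) Points in different parts are at distance at least 1.

(c) For each $i$ there are two *ports* in $A_i$ and two in $A_{i+1}$ whose four cross edges have requirement at most $1+1/s$. All $4s$ ports are distinct.

(d) Each point is within distance $2s$ of at most one other part, and that part is a cyclic neighbor of its own.

To construct a ring, take $s$ equal arcs of a large circle, separated by gaps slightly longer than 1, and place points along them at spacing about $\eta/2$. Then $|\Gamma|\eta^\kappa=O(\eta^{\kappa-1})$, so all four conditions hold with slack for small $\eta$. They therefore survive small perturbations of the points.

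*Lemma 1:* On an $s$-ring, the relaxation has a solution of value at most $s+2$. In every connected assignment, and for every node $u_0$, the nodes other than $u_0$ have total power at least $2s-3$.

*Proof:* Put $x=1$ on the path edges and $x=(s-1)/(4s)$ on the $4s$ cross edges. This is the average of the trees that skip one gap and use one cross edge in each other gap. Each port puts $y$-mass $1/4$ on its farther cross neighbor. Every node puts its remaining mass on its farthest path neighbor. The value is at most $1+s(1+1/s)=s+2$, and (2) holds.

If $S$ splits a part, a path edge leaves $S$, and its endpoint in $S$ contributes 1 to (3). Otherwise at least two gaps separate $S$ from its complement, and four ports contribute at least $1/4$ each.

Now take a connected assignment. A link longer than $2s$ has an endpoint other than $u_0$ with power above $2s$. If there is no such link, then by (d) at least $s-1$ gaps are bridged, by links with distinct endpoints. By (b), each of these $2s-2$ endpoints has power at least 1. ■

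*Lemma 2:* There is a constant $C=C(\kappa)\ge2$ with the following property. If $\Gamma\subsetneq V$ has diameter $\ell$ and $\mathrm{dist}(\Gamma,V\setminus\Gamma)\ge C\ell$, then in an optimal assignment exactly one node of $\Gamma$ has links leaving $\Gamma$.

*Proof:* Suppose that $u$ and $u_0$ both have such links, and that the range $r$ of $u$ is at most that of $u_0$. Then $r\ge C\ell$, so $u$ and $u_0$ are linked. Lower the range of $u$ to $\ell$. This saves at least $r^\kappa/2$ and destroys only links from $u$ to $V\setminus\Gamma$.

For $\rho=r,r/2,r/4,\dots$, consider the lost neighbors whose distance from $u$ is in $(\rho/2,\rho]$. They have ranges above $\rho/2$ and lie in 36 squares of side $\rho/3$. Those in a common square are linked to one another.

From each nonempty square choose one such neighbor $z$ and link it to $u_0$. This restores connectivity. Both $z$ and $u_0$ already have range at least $|zu|\ge|zu_0|-\ell$, and $\rho\ge\ell$. The new link therefore costs at most $2\kappa(2\rho)^{\kappa-1}\ell$.

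Summing over squares and scales gives $O(\ell r^{\kappa-1})=O(r^\kappa/C)$. For large $C$ this is less than the saving, a contradiction. ■

*Proof of Theorem 1:* Lemma 1 with $s\to\infty$ shows that the gap is at least 2.

For the upper bound, let $N_t$ be the number of components formed by the pairs of requirement below $t$. If $N_t\ge2$, then (3) applied to each component gives $\sum_uY_u(t^{1/\kappa})\ge N_t$. Integrating over $t$, the value of the relaxation is at least $\int_0^\infty(N_t-1)\,dt$, which is the cost of the MST. The power of the MST is at most twice its cost.

For random points there are three steps. We locate many rings, show that they can be modified independently, and count paths in a branching proof.

*Locating rings.* Cut the square into $\lfloor\sqrt n\rfloor^2$ equal cells. At the center of each cell draw a small copy of a fixed 6-ring, with a smaller disk around each of its points. Call the cell *good* if it contains exactly one sample point in each disk and no other sample point. Choose the sizes, as fixed fractions of the cell side, so that the points of a good cell form a scaled 6-ring that satisfies Lemma 2.

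The probability that a cell is good tends to a positive constant. Moving one sample point changes the number $g$ of good cells by at most 2. By the bounded differences inequality, $g=\Omega(n)$ with probability $1-e^{-\Omega(n)}$. Rescale so that the rings have unit scale.

*Modifying rings.* Let $T$ be a spanning tree of an optimal assignment. Encode it by letting each $y_u$ select the farthest tree neighbor of $u$. By Lemma 2, in each ring $\Gamma$ a single node $u_0$ has outside edges, so $T$ induces a tree on $\Gamma$.

The *block* of $\Gamma$ consists of the variables $x_{uw}$ with $u,w\in\Gamma$, and $y_{uw}$ with $u\in\Gamma\setminus\{u_0\}$ and $w\in\Gamma$. Replace the values in any number of blocks by those of solutions of the relaxation on the corresponding rings. The result is feasible, for the following reasons.

- The vector $x$ is still a convex combination of spanning trees.
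- Constraint (2) holds because each $u_0$ keeps a range that covers its ring.
- If $S$ splits a ring, then (3) follows from the corresponding inequality within that ring.
- If $S$ splits no ring, some edge of $T$ that is inside no ring leaves $S$. Its endpoint in $S$ is unchanged and contributes 1.

By Lemma 1, the fractional solution lowers the objective by at least $9-8=1$ per ring.

Every block variable takes both values among the integral solutions on its ring. For $x_{uw}$, choose a suitable tree and let each node select its farthest node in $\Gamma$. For $y_{uw}$, make $u$ a leaf attached to $w$ or to some other node, let $u$ select that neighbor, and treat the other nodes as before. Any integral solution on a ring costs at most a constant $B\ge1$.

*Counting paths.* Let $g'=\lfloor g/2\rfloor$, and let $J\subseteq\{1,\dots,g'\}$ have size $\lfloor g/(4B)\rfloor$. Walk down the branching proof, following a current integral solution that is initially $T$.

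The first time a variable of some block is queried, we *commit* that block. At the $j$-th commitment we keep its values if $j\notin J$. If $j\in J$, we replace them by an integral solution that gives the queried variable the opposite value.

Suppose at most $g'$ blocks are committed, and put the fractional solution in all the others. The resulting point satisfies every branching decision so far, and its value is at most $\mathrm{OPT}+g/4-g/2$. The current node is therefore not a leaf, and the walk completes $g'$ commitments.

Walks for different sets $J$ separate at the first index where the sets differ. Hence there are at least $\binom{g'}{\lfloor g/(4B)\rfloor}=2^{\Omega(n)}$ leaves. ■

## II. EXACT ALGORITHMS FOR RANDOM LINKS

We now turn to the random link model of the introduction. We give the algorithm first, and then show that a hypothesis such as (1) is needed.

### A. A Quasi-Polynomial Algorithm for Weakly Coupled Links

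*Theorem 2:* There is a randomized algorithm that performs $n^{O(\log n)}$ operations on real numbers and, on every input, either returns an optimal assignment or reports failure. If the links are weakly coupled, it fails with probability at most $1/n$.

Fix an instance $I$, and let $Z$ be its set of free links. A set $F$ of priced links gives each radio an extra power equal to the largest cost of a link of $F$ at that radio, or 0 if there is none. Let $\mathrm{pow}(F)$ be the sum of these extra powers.

For a set $A$ of links, let $\mathrm{rk}(A)$ be $n$ minus the number of components of $(V,A)$. We say that $A$ *spans* $e$ if $\mathrm{rk}(A+e)=\mathrm{rk}(A)$. Define

$$\Phi(I)=\min_F\big[\mathrm{pow}(F)-2\,\mathrm{rk}(Z\cup F)\big].\tag{4}$$

Adding a priced link $e$ that is not yet spanned changes the bracket by at most $2c(e)-2<0$. So the minimizers of (4) are exactly the feasible sets of least power. We call them *optimal sets*.

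Group the priced links into connected classes, where two links are adjacent if they share a radio. A link that is alone in its class is *plain*, and using it costs exactly $2c(e)$. A class with two or more links is a *knot*. The function $\mathrm{pow}$ is additive over classes.

For a subset $S$ of a knot $K$, the *closure* of $S$ is the set of links of $K$ established by the powers that $S$ induces. A set and its closure induce the same powers.

The algorithm evaluates a knot by replacing it with a single plain link. For $S\subseteq K$, let $I^S$ be the instance in which $S$ is free and $K\setminus S$ is blocked. The minimum in (4) over the sets $F$ with $F\cap K=S$ is

$$\mathrm{pow}(S)+\Phi(I^S).\tag{5}$$

For $e\in K\setminus S$ define

$$\theta(S,e)=\tfrac12\big(\Phi(I^S)-\Phi(I^{S+e})\big).\tag{6}$$

One additional free link raises the rank by 0 or 1, so $0\le\theta(S,e)\le1$.

The *probe* $I^{S,e,t}$ is obtained from $I^S$ by making $e$ priced again, on its original channel, with cost $t\in(0,1)$. In the probe, $e$ is plain. The best set containing $e$ has value $\Phi(I^{S+e})+2t$, and the best set avoiding $e$ has value $\Phi(I^S)$. Hence

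$$e\text{ is in every optimal set of }I^{S,e,t}\text{ if }t<\theta(S,e),\text{ and in none if }t>\theta(S,e).\tag{7}$$

The procedure in Figure 1 uses (7) to bracket the thresholds. Throughout, $N$ is a fixed positive integer, and $S_{<e}$ is the set of links of $S$ that precede $e$ in a fixed order of $E$.

> **LABEL$(I,d)$**
>
> 1. If $d>0$, do the following for each knot $K$ of $I$. If $d=0$, no knot is settled.
>
>    (a) For each $S\subseteq K$ and $e\in K\setminus S$, draw $z$ uniformly from $(0,1)$. Call LABEL$(I^{S,e,t},d-1)$ for $t=(j+z)/N$, $j=0,\dots,N-1$. Let $\theta^-(S,e)$ be the largest $t$ at which $e$ is labeled *in*, or 0 if there is none. Let $\theta^+(S,e)$ be the smallest $t$ at which $e$ is labeled *out*, or 1 if there is none.
>
>    (b) Set $\xi_K=2\sum_{S,e}\big(\theta^+(S,e)-\theta^-(S,e)\big)$. For each $S\subseteq K$ set $v(S)=\mathrm{pow}(S)-2\sum_{e\in S}\theta^-(S_{<e},e)$.
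>
>    (c) If all sets $S$ with $v(S)\le\min v+\xi_K$ have the same closure, declare $K$ *settled* with that closure.
>
> 2. Let $D$ be the union of the closures of the settled knots, and $U$ the union of the unsettled knots. Label each plain link $e$ as follows:
>    - *in*, if it is not spanned by $Z\cup D\cup U$ together with the other plain links of cost at most $c(e)$;
>    - *out*, if it is spanned by $Z\cup D$ together with the plain links of cost less than $c(e)$;
>    - *open* otherwise.

Fig. 1. The probing procedure.

The proof of Theorem 2 has three steps. We first show that every decision of LABEL is correct and that there are at most $|U|$ open links. We then show that a knot with narrow brackets is usually settled. Finally we bound the widths of the brackets by the number of open links one level down.

Call a settled knot $K$ *correctly settled* if, for every optimal set $F$, the closure of $F\cap K$ is the declared one.

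*Lemma 3:* Suppose every settled knot is correctly settled. Then links labeled *in* belong to every optimal set, and links labeled *out* belong to none. If the plain links have distinct costs, at most $|U|$ of them are open.

*Proof:* Let $F$ be optimal, and replace its part in each knot by the closure. This keeps $F$ optimal and leaves its plain links unchanged. Now $Z\cup F=A\cup P$, where $P$ consists of plain links and $Z\cup D\subseteq A\subseteq Z\cup D\cup U$.

Suppose $e\notin P$ is labeled *in*. Since $F$ is feasible, $A\cup P+e$ contains a circuit through $e$. By the labeling rule, this circuit contains a plain link more expensive than $e$. Exchanging that link for $e$ improves $F$, a contradiction.

Suppose $e\in P$ is labeled *out*. If $A\cup P-e$ spans $e$, then deleting $e$ improves $F$. Otherwise, by the labeling rule, some cheaper plain link is not spanned by $A\cup P-e$. Exchanging $e$ for that link improves $F$, again a contradiction.

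Let $Q$ be the set of all plain links, and assume that their costs are distinct. The links not labeled *out* are those chosen by Kruskal's algorithm after $Z\cup D$ is contracted. Their number is $\mathrm{rk}(Z\cup D\cup Q)-\mathrm{rk}(Z\cup D)$. In the same way, the number labeled *in* is $\mathrm{rk}(Z\cup D\cup U\cup Q)-\mathrm{rk}(Z\cup D\cup U)$. The first number exceeds the second by at most $|U|$. ■

*Lemma 4:* On every instance and at every depth, LABEL settles knots correctly.

*Proof:* We use induction on $d$. For $d=0$ there is nothing to prove. For $d>0$, the labels returned by the recursive calls are correct by the induction hypothesis and Lemma 3. So (7) gives $\theta^-\le\theta\le\theta^+$. Telescoping (6) yields

$$v(S)-\xi_K\le\mathrm{pow}(S)+\Phi(I^S)-\Phi(I^\emptyset)\le v(S).$$

If $F$ is optimal, then $F\cap K$ minimizes (5). Hence $v(F\cap K)\le\min v+\xi_K$, so $F\cap K$ is among the sets examined in step 1(c). ■

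*Lemma 5:* Let a knot $K$ have $k$ links whose costs are independent, with densities at most $\varphi$. Fix $\xi\ge0$ and a real function $H$ on the subsets of $K$. The probability that two sets with different closures both come within $\xi$ of the minimum of $\mathrm{pow}+H$ is at most $6k^2\varphi\,\xi$.

*Proof:* The costs are almost surely distinct. Let $\alpha_e(S)\in\{0,1,2\}$ be the number of radios at which $e$ is the most expensive link of $S$. Then $\mathrm{pow}(S)=\sum_e\alpha_e(S)c(e)$. The links with $\alpha_e(S)>0$ determine the power of every radio. So two sets with different closures differ in some $\alpha_e$.

Fix $e$ and the other $k-1$ costs. These costs cut $(0,1)$ into $k$ intervals. While $c(e)$ stays in one interval, no coefficient $\alpha_f(S)$ changes. On that interval, the minimum of $\mathrm{pow}+H$ over the sets with $\alpha_e=i$, if there are any, has the form $i\,c(e)+\beta_i$.

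Two of these at most three functions are within $\xi$ of each other only on a set of measure at most $3\cdot2\xi$. Multiply by $\varphi$, and sum over the $k$ intervals and the $k$ choices of $e$. ■

Now let $I$ be random and weakly coupled, and let $W_d$ be the expectation of $|U|$ in LABEL$(I,d)$. The next lemma rests on the fact that a probe is itself a possible random instance, and a much likelier one than the instance it came from.

*Lemma 6:* For $d\ge1$, $\;W_d\le\frac12\,(W_{d-1}+m/N)$.

*Proof:* Let $o_e$ be the probability that $e$ is plain and open in LABEL$(I,d-1)$. By Lemmas 3 and 4,

$$\sum_eo_e\le W_{d-1}.\tag{8}$$

Fix a connected set $K$ of $k\ge2$ links of $G$, all with $q_f>0$. For a channel $\gamma$, let $B_\gamma$ be the event that no priced link outside $K$ uses channel $\gamma$ at a node of $K$. This event depends only on the links outside $K$. The set $K$ is a knot on channel $\gamma$ exactly when $B_\gamma$ holds and all links of $K$ are priced on $\gamma$.

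Fix $e\in K$ and $S\subseteq K-e$. Given $\gamma$ and $t$, the probe $I^{S,e,t}$ also depends only on the links outside $K$. Define

$$M_\gamma=\mathbb E\Big[\mathbf 1_{B_\gamma}\int_0^1\Pr\big(e\text{ is open in LABEL}(I^{S,e,t},d-1)\big)\,dt\Big].$$

The expectation is over the links outside $K$, and the inner probability is over the coins of the procedure.

Let $\omega(S,e)$ be the number of the $N$ calls in step 1(a) that leave $e$ open. Averaging over the offset $z$ gives

$$\mathbb E\Big[\frac{\omega(S,e)}N;\ K\text{ is a knot on }\gamma\Big]=M_\gamma\prod_{f\in K}\frac{q_f}h.\tag{9}$$

Next let $\mathcal E(S,\gamma)$ be the event that the random instance is already such a probe and leaves $e$ open. That is, $B_\gamma$ holds, $S$ is free, $K\setminus(S+e)$ is blocked, $e$ is priced on $\gamma$, and $e$ is open in LABEL$(I,d-1)$. The density of $c(e)$ is at least $1/\varphi$, so

$$\Pr\big(\mathcal E(S,\gamma)\big)\ge M_\gamma\,\frac{q_e}{h\varphi}\prod_{f\in S}a_f\prod_{f\in K\setminus(S+e)}b_f.$$

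By (1), the quantity (9) is at most $\varphi\delta^{k-1}\Pr(\mathcal E(S,\gamma))$. For fixed $K$ and $e$ the events $\mathcal E(S,\gamma)$ are disjoint, and each implies that $e$ is plain and open. Therefore

$$\sum_{S\subseteq K-e}\mathbb E\Big[\frac{\omega(S,e)}N;\ K\text{ is a knot}\Big]\le\varphi\,\delta^{k-1}o_e.\tag{10}$$

Every grid point strictly between $\theta^-$ and $\theta^+$ leaves $e$ open, so $\theta^+-\theta^-\le(\omega+1)/N$. Condition (1) also gives $q_f/h\le\delta/2$, so $K$ is a knot with probability at most $(\delta/2)^{k-1}$. There are $2^{k-1}$ sets $S$ for each $e$. Combining these facts with (10),

$$\mathbb E[\xi_K;\ K\text{ is a knot}]\le2\delta^{k-1}\sum_{e\in K}\Big(\varphi\,o_e+\frac1N\Big).\tag{11}$$

Condition on $K$ being a knot, on its channel, on the links outside $K$, and on the coins used in the probes of $K$. This fixes $\xi_K$ and all the values $\theta^-(S,e)$, because each probe overwrites every cost in $K$. The costs in $K$ remain independent, with densities at most $\varphi$. By Lemma 5, $K$ is unsettled with conditional probability at most $6k^2\varphi\,\xi_K$.

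In a graph of maximum degree $\Lambda$, at most $(\mathrm e\Lambda)^{k-1}$ connected sets of $k$ vertices contain a given vertex [13]. Applied to the line graph of $G$, this shows that each link lies in at most $(6\Delta)^{k-1}$ connected sets of $k$ links. An unsettled knot contributes $k$ to $|U|$, so (11) gives

$$W_d\le12\varphi\sum_{k\ge2}k^3(6\Delta\delta)^{k-1}\ \sum_{e\in E}\Big(\varphi\,o_e+\frac1N\Big).$$

Since $6\Delta\delta<1/200$, the sum over $k$ is at most $9\cdot6\Delta\delta$. Using (8) and $\varphi\ge1$,

$$W_d\le648\,\Delta\varphi^2\delta\,\Big(W_{d-1}+\frac mN\Big)\le\frac12\Big(W_{d-1}+\frac mN\Big).\qquad■$$

*Proof of Theorem 2:* Put $d=\lceil\log_2(4mn)\rceil$ and $N=2^d$. If some knot has more than $d$ links, report failure. Otherwise run LABEL$(I,d)$, and report failure if $U\ne\emptyset$. If $U=\emptyset$, return $D$ together with a minimum spanning forest of the plain links after $Z\cup D$ is contracted.

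By Lemma 4, some optimal set agrees with $D$ on all knots. Its plain links form such a minimum spanning forest, so the output is optimal.

Every knot of a probe is a knot of the original instance. Each call therefore makes at most $m2^dN=n^{O(1)}$ recursive calls and does polynomial work of its own. The depth is $O(\log n)$, which gives the time bound.

Since $W_0\le m$, Lemma 6 gives $W_d\le m2^{-d}+m/N\le1/(2n)$. This bounds the probability that $U\neq\emptyset$. A knot with more than $d$ links contains a connected set of $d+1$ links priced on one channel. Such a set exists with probability at most $m(6\Delta)^d(\delta/2)^d\le1/(4n)$. The total failure probability is below $1/n$. ■

We next express weak coupling in terms of the propagation model. Under *logistic shadowing* of strength $\sigma$, the requirements are

$$p(e)=\mu_e\exp(\sigma\zeta_e),$$

where the $\zeta_e$ are independent standard logistic variables. The nominal requirements $\mu_e>0$ are arbitrary. For example, $\mu_{uv}=|uv|^\kappa$ is allowed for any node positions and any $\kappa$.

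*Corollary 1:* Let $0<P_0<P_1$, $R=\ln(P_1/P_0)$ and $\lambda=R/\sigma$. Under logistic shadowing with uniformly random channels, the links are weakly coupled whenever

$$h\ge1300\,\Delta\,\lambda\,\exp(2R+3\lambda).$$

For fixed $\Delta$ and $R$, this holds with $h=1$ once $\sigma$ is a large enough constant. For any fixed $\sigma$, it holds once $h$ is a large enough constant.

*Proof:* The logistic distribution function $\Psi$ has density $\psi=\Psi(1-\Psi)$, and $|\psi'|\le\psi$. A link is priced when $\zeta_e$ lies in an interval $(z_0,z_1)$ of length $\lambda$. On this interval $\psi$ varies by a factor of at most $\exp(\lambda)$. Hence

$$q_e\le\lambda\exp(\lambda)\min\{\psi(z_0),\psi(z_1)\}\le\lambda\exp(\lambda)\min\{a_e,b_e\}.$$

The density of $p(e)$ varies by a factor of at most $\exp(R+\lambda)$ on $[P_0,P_1]$. So we may take $\varphi=\exp(R+\lambda)$, and (1) follows. ■

**Remark.** The proof of Theorem 2 uses only that $\mathrm{rk}$ is an efficiently computable matroid rank function on $E$. The theorem therefore holds for preserving the rank of any such matroid. One example is the fault-tolerance requirement of $j$ edge-disjoint spanning trees, when the network contains them at full power.

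### B. Hardness under Weak Shadowing

Random requirements alone do not make the problem tractable. In the next theorem, algorithms are randomized Turing machines that read the bits of the requirements on demand.

*Theorem 3:* Fix rational $0<P_0<P_1$, and let $h=1$ and $\Delta=5$. There is a $\sigma_0>0$ such that the following holds for every fixed rational $\sigma\in(0,\sigma_0]$. Suppose a quasi-polynomial algorithm finds an optimum with probability at least $3/4$ under logistic shadowing of strength $\sigma$, for every graph and all nominal requirements. Then every problem in NP has a bounded-error quasi-polynomial algorithm.

*Proof:* We perturb a covering reduction of the kind used in [1], [4]. For some constant $\varepsilon_0>0$, it is NP-hard to estimate the vertex cover number $\tau$ of a cubic graph within a factor $1\pm\varepsilon_0$ [14].

Given a cubic graph on $\nu$ vertices, create one node for each vertex and one for each edge. Join the vertex nodes in a path by links of nominal requirement $P_0/2$. Join each edge node to its two vertex nodes by links of nominal requirement $(P_0+P_1)/2$. The maximum degree is at most 5, and $m<4\nu$.

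Without noise, the path links are free and all other links cost $1/2$. Every edge node needs extra power $1/2$. The vertex nodes with extra power must form a vertex cover, and any vertex cover suffices. The noise-free value of (4) is thus

$$\Phi_0=\tfrac12\big(\tfrac32\nu+\tau\big)-2(n-1).$$

An arbitrary change to one link changes $\Phi$ by at most 2. This is because $\Phi$ lies between its values with that link free and with that link blocked. Changing the cost of a priced link by $\eta$ changes $\Phi$ by at most $2\eta$.

Given $\eta\in(0,1/2)$, choose $\sigma_0$ so small that each link is *undisturbed* with probability at least $1-\eta$. Here a path link is undisturbed if it is free, and any other link is undisturbed if its cost is within $\eta$ of $1/2$. Then $\mathbb E|\Phi-\Phi_0|\le4\eta m\le16\eta\nu$. By Markov's inequality, $|\Phi-\Phi_0|\le160\eta\nu$ with probability at least $9/10$.

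Sample the noise to whatever precision is requested, run the algorithm, and evaluate its output. With probability at least $0.65$, up to negligible rounding error, this estimates $\tau$ within $320\eta\nu$. Since $\tau\ge\nu/2$, the relative error is at most $640\eta$. Taking $\eta<\varepsilon_0/640$ completes the proof. ■

**Remark.** Theorem 2 needs independent links, each of which has some chance of being free and of being blocked whenever it can be priced. Its constants are also far from practical. We have not obtained a quasi-polynomial exact algorithm for the test distribution of [1], where requirements depend only on distance and powers are unbounded. Theorem 1 rules out one method there, and the general question remains open.
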